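\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{Strategic Arrivals to Priority Queues:\\
A Short Proof of the Threshold Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the airplane boarding game of Talak, Manjunath and Proutiere,
customers with continuously distributed types choose an arrival time
and one of $L$ priced priority queues. Their main theorem says that if
the price gaps are large enough and all queues are occupied, then the
Nash equilibrium is unique and divides the types into $L$ intervals. We
give a short, self-contained proof. We first eliminate the arrival
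times, which leaves a cost that is affine in the queue choices of the
other customers. Uniqueness then follows by completing a square, and
this step needs neither the condition on prices nor the condition on
occupancy. The intervals come from the sign of one derivative. We also
prove that an equilibrium exists when the price gaps are large enough
and the waiting cost has a large enough range.
\end{abstract}

\section{Introduction}

Picture a departure gate with $L$ lines. The lines board in order of
priority, each line is served first come first served (FCFS), and a
line of higher priority costs more to join. A passenger who wants a
good seat can get ahead by paying money, by coming early, or by doing
both. Passengers differ in how they value money and time, and what each
of them gains from a choice depends on the choices of the others. This
is the \textit{airplane boarding game} of Talak, Manjunath and
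Proutiere~\cite{TMP}.

The main result on this game is Theorem~2 of~\cite{TMP}.\footnote{All
references to the statements and proofs of~\cite{TMP} are to its arXiv
version.} Under three assumptions, recalled in
Section~\ref{sec:multiple}, the Nash equilibrium (NE) is unique, and
there are thresholds $v_0<v_1<\dots<v_L$ such that the types between
$v_l$ and $v_{l+1}$ join Queue~$l$.

We derive this theorem from the following observation. Let $n_v$ be the
weight that type $v$ puts on waiting. When arrival times are optimal,
the boarding and waiting costs of type $v$ add up to a sum over the
other customers. A customer of type $x$ contributes $1$ if she is in a
higher queue, $0$ if she is in a lower queue, and $\min\{1,n_v/n_x\}$
if she is in the same queue. Thus only the choice of queue remains to
be analyzed.

\subsection{Preview of the Results}

Throughout, the type distribution is continuous, $n_v$ is positive and
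strictly increasing, and the waiting cost is continuous and strictly
increasing.

\begin{enumerate}
\item In Section~\ref{sec:single} we hold the queue choices fixed and
  solve for the arrival times. This gives the cost formula just
  described.

\item In Section~\ref{sec:multiple} we use the formula to show that
  there is at most one NE, whatever the prices
  (Theorem~\ref{thm:unique}). We then show that the NE has threshold
  form if the price gaps satisfy a lower bound and all queues are
  occupied (Theorem~\ref{thm:main}). These hypotheses follow from those
  of~\cite{TMP}, so this proves the theorem of that paper.

\item Section~\ref{sec:multiple} also contains a direct proof of
  existence, under the same bound on the price gaps and a condition on
  the range of the waiting cost (Theorem~\ref{thm:exist}). The other
  two theorems do not depend on it.
\end{enumerate}

The appendices contain complete proofs. They use no result
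from~\cite{TMP}. The only tool beyond basic real analysis is Brouwer's
fixed point theorem, which is needed for existence alone.

\section{Related Work}

The only earlier proof that we know of is the original one
\cite[Appendices C--E]{TMP}. It shows that arrival times are monotone
and bounds them by those of a single queue. It then orders the optimal
joining costs at the two ends of the type interval, orders their
derivatives, and compares the costs by mean value arguments. Two of our
ingredients come from there. Formula~\eqref{eq:time} below appears in
its Appendix~D, where it is obtained by differentiating the
equilibrium. The idea that the costs of adjacent queues cross only once
is in its Lemma~5. We dispense with the endpoint comparisons, the signs
of the individual derivatives and the final case analysis, and we do
not assume that the equilibrium is differentiable.

The two proofs differ most on uniqueness. The original argument works
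with the cost functions of one equilibrium. These functions depend on
the equilibrium, so the uniqueness of their crossing points does not by
itself exclude a second equilibrium with other thresholds. Remark~1
of~\cite{TMP} refers to the literature on nonatomic games for existence
and uniqueness. Here we compare two arbitrary equilibria directly.

Competition for rank within one queue is a kind of auction; see Holt
and Sherman~\cite{HS}, Lui~\cite{Lui}, and Glazer and Hassin~\cite{GH}.
We solve it by the standard use of two incentive inequalities, as in
Myerson~\cite{Myerson}. The argument that excludes simultaneous
arrivals is also standard; see the survey of Haviv and
Ravner~\cite{HR}. Bar-Gera, Boyles and Ravner~\cite{BBR} recently used
similar ordering and partition arguments for a single bottleneck with
heterogeneous travelers.

Games in which priority is bought can have several
equilibria~\cite{HH}. We rule this out by the monotonicity method,
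familiar from Rosen~\cite{Rosen} and from Lasry and Lions~\cite{LL},
and applied to rank-based rewards by Bayraktar and Zhang~\cite{BZ}. The
kernel that we meet is $e^{-|a-b|}$ after a logarithmic change of
variable, and its positive definiteness is classical. What we add is
the observation that the boarding game is monotone once the arrival
times are eliminated. Finally, the device of finding a fixed point in
the space of thresholds is taken from Athey~\cite{Athey}.

\section{Within a Queue: Eliminating the Arrival Time}
\label{sec:single}

We use the model and notation of~\cite{TMP}. There are $N$ customers
with types in $\V=[A,B]$. The types have a continuous distribution
function $\G$, and we also write $\G$ for the corresponding measure.
Type $v$ puts weight $m_v$ on money and weight $n_v>0$ on waiting, and
$n_v$ is strictly increasing in $v$. If $n_A=0$ or $m_A=\infty$, as in
some examples in~\cite{TMP}, we remove the single type $A$, which has
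mass zero, from $\V$. The waiting cost $g:[0,\infty)\to[0,\infty)$ is
continuous and strictly increasing, with $g(0)=0$. Queues
$0,\dots,L-1$ have increasing priorities and prices
$0=P_0<P_1<\dots<P_{L-1}$.

A policy consists of measurable functions $(T_l,q_l)_{l=0}^{L-1}$. Type
$v$ joins Queue~$l$ with probability $q_l(v)$, and in that case arrives
$T_l(v)\ge0$ time units before boarding. Define the population $\mu_l$
of Queue~$l$, and the mass of those in it who wait at least $t$, by
\[
  d\mu_l=q_l\,d\G,\qquad F_l(t)=\mu_l\{x:T_l(x)\ge t\}.
\]
The measures $\mu_l$ have no atoms. If type $v$ joins Queue~$l$ and
waits for time $t$, her cost is
\[
  c_v(l,t)=m_vP_l+N\sum_{j>l}\mu_j(\V)+NF_l(t)+n_vg(t).
\]
We write $c_l(v)=c_v(l,T_l(v))$.

\begin{definition}
A policy is a NE if the following hold for all $v\in\V$ and all $l$.
\begin{description}
\item[(E1)] $T_l(v)$ minimizes $c_v(l,t)$ over $t\ge0$.
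\item[(E2)] If $q_l(v)>0$, then $c_l(v)=\min_jc_j(v)$.
\end{description}
\end{definition}

For any queue choices $q$, in equilibrium or not, put
\begin{equation}\label{eq:cost}
  c^q_l(v)=m_vP_l+N\sum_{j>l}\mu_j(\V)+N\int k(v,x)\,d\mu_l(x),
  \qquad k(v,x)=\min\Bigl\{1,\frac{n_v}{n_x}\Bigr\}.
\end{equation}
The next lemma says that this is the cost of Queue~$l$ when everyone
times her arrival optimally.

\begin{lemma}\label{lem:time}
A policy satisfies \textup{(E1)} if and only if
\begin{equation}\label{eq:time}
  g(T_l(v))=N\int_v^B\frac{d\mu_l(x)}{n_x}
  \qquad\text{for all $v$ and $l$.}
\end{equation}
In that case $c_l=c^q_l$ for all $l$.
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:time}.
\end{proof}

\section{Multiple Queues: Uniqueness and Thresholds}
\label{sec:multiple}

We begin with uniqueness, which needs nothing beyond the model of
Section~\ref{sec:single}.

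\begin{theorem}\label{thm:unique}
There is at most one NE. More precisely, any two NE have the same $T_l$
and $c_l$ everywhere, and the same $q_l$ $\G$-almost everywhere.
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{app:unique}.
\end{proof}

For the threshold structure, \cite{TMP} takes $m$ and $n$ to be
differentiable with $m'_v<0$ on $(A,B)$, and makes the following
assumptions, in which $1\le l\le L-1$.
\begin{description}
\item[(A1)] The function
  $y(v)=\frac{n'_v}{-m'_v}\int_v^B\frac{d\G(x)}{n_x}$ is bounded, and
  $\int_A^B\frac{d\G(x)}{n_x}<\infty$.
\item[(A2)] $P_l-P_{l-1}>N\max\{\sup_vy(v),\,2/m_A\}$.
\item[(A3)] Every queue is \textit{occupied}, that is, has positive
  mass, and $P_l-P_{l-1}<NF_{l-1}(0)/m_B$.
\end{description}
We use only occupancy and the inequality $P_l-P_{l-1}>Ny(v)$, which we
state as follows.
\begin{description}
\item[(S)] The weights $m$ and $n$ are continuous on $\V$ and
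  differentiable on $(A,B)$, and
  \[
    (P_l-P_{l-1})\,m'_v+Nn'_v\int_v^B\frac{d\G(x)}{n_x}<0
    \qquad(A<v<B,\ \ 1\le l\le L-1).
  \]
\end{description}
Under this condition, higher types gain more from moving up one queue,
whatever queues the others have chosen.

\begin{lemma}\label{lem:cross}
Assume \textup{(S)}. For every $q$ and $1\le l\le L-1$, the function
$c^q_l-c^q_{l-1}$ is continuous and strictly decreasing on $\V$.
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:cross}.
\end{proof}

We can now state the main theorem of~\cite{TMP}, with weaker
hypotheses.

\begin{theorem}\label{thm:main}
Assume \textup{(S)}, and consider a NE in which every queue is
occupied. (Both conditions hold under \textup{(A1)--(A3)}.) Then this
NE is the only one, in the sense of Theorem~\ref{thm:unique}. For
$1\le l\le L-1$, the equation $c_{l-1}(v)=c_l(v)$ has exactly one
solution $v_l$. These solutions satisfy
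$A=v_0<v_1<\dots<v_{L-1}<v_L=B$, and
\[
  q_l(v)=\one_{v_l<v\le v_{l+1}}
  \qquad\text{for all $l$ and all $v\notin\{v_0,\dots,v_{L-1}\}$.}
\]
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{app:main}.
\end{proof}

As in~\cite{TMP}, the finitely many excluded types have mass zero and
their choices do not matter.

The explicit formulas of \cite[Theorem~3]{TMP} now follow by
substitution. In the setting of Theorem~\ref{thm:main}, $\mu_l$ is the
restriction of $\G$ to $(v_l,v_{l+1}]$. If $\hat v$ is the point of
$[v_l,v_{l+1}]$ nearest to $v$, then \eqref{eq:time} reads
\[
  T_l(v)=g^{-1}\Bigl(N\int_{\hat v}^{v_{l+1}}\frac{d\G(x)}{n_x}\Bigr).
\]
By \eqref{eq:cost}, the equation $c_{l-1}(v_l)=c_l(v_l)$ reads
\[
  \G(v_{l-1})=\G(v_{l+1})-\frac{P_l-P_{l-1}}{N}\,m_{v_l}
  -n_{v_l}\int_{v_l}^{v_{l+1}}\frac{d\G(x)}{n_x}.
\]

Assumption (A3) is a statement about an equilibrium, so it presupposes
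that there is one. For completeness we prove this too.

\begin{theorem}\label{thm:exist}
Assume \textup{(S)}, and assume that $N\int_v^Bd\G(x)/n_x$ lies in the
range of $g$ for every $v\in\V$. Then a NE exists.
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{app:exist}.
\end{proof}

The range condition holds whenever $g$ is unbounded. It is implicit in
\cite[Lemma~3]{TMP}, where $g^{-1}$ is applied to these numbers. For
$L=1$ it is necessary, by Lemma~\ref{lem:time}.

\subsection{Discussion}

Although uniqueness holds without (S), the threshold structure may not.
Take $L=2$, $g(t)=t$, $m_v\equiv1$ and $N/2<P_1<N$, and choose $u$ with
$\G(u)=2P_1/N-1$. Let the types $v\le u$ join Queue~$0$, let the other
types join each queue with probability $1/2$, and define the arrival
times by \eqref{eq:time}. Then $N\mu_1(\V)=N-P_1$, and \eqref{eq:cost}
gives
\[
  c_1(v)-c_0(v)=2P_1-N-N\int_A^uk(v,x)\,d\G(x)
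  =N\int_A^u\bigl(1-k(v,x)\bigr)\,d\G(x).
\]
This is nonnegative, and it vanishes for $v\ge u$. So the policy is a
NE, and by Theorem~\ref{thm:unique} it is the only one. Both queues are
occupied, yet a positive fraction of the customers randomize.

\section{Concluding Discussion}

The two conclusions of the threshold theorem have separate causes.
Uniqueness comes from the way customers impose costs on each other,
through a kernel that does not involve the prices. The intervals come
from the price gaps, through condition~(S). The uniqueness argument
does use the fact that the boarding cost is linear in the rank. We have
not addressed whether it extends to the nonlinear boarding costs that
\cite[Section~3.1]{TMP} considers for a single queue.

\appendix

\section{Proof of Lemma~\ref{lem:time}}
\label{app:time}

Fix $l$ and drop it from the notation. Condition (E1) says that $T(v)$
minimizes $NF(t)+n_vg(t)$.

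Suppose that (E1) holds, and let $v<w$. Neither type gains by copying
the other, so
\begin{equation}\label{eq:ic}
  n_v\bigl[g(T(v))-g(T(w))\bigr]
  \le N\bigl[F(T(w))-F(T(v))\bigr]
  \le n_w\bigl[g(T(v))-g(T(w))\bigr].
\end{equation}
Since $n_v<n_w$, it follows that $T$ is nonincreasing. Next,
$\mu\{x:T(x)=T(v)\}=0$, since otherwise type $v$ could overtake this
whole mass at an arbitrarily small extra waiting cost. Hence
\begin{equation}\label{eq:rank}
  F(T(v))=\mu\{x:x\le v\}.
\end{equation}
In particular $F(T(B))=F(0)$, so type $B$ gains nothing by waiting, and
$T(B)=0$.

By \eqref{eq:ic} and \eqref{eq:rank}, $g(T(v))-g(T(w))$ lies between
$N\mu(v,w]/n_w$ and $N\mu(v,w]/n_v$. So does $N\int_v^wd\mu(x)/n_x$.
Apply this to each cell of a partition of $[v,B]$ into intervals of
mass at most $\varepsilon$, and add. The increments of $1/n$ telescope,
giving
\[
  \Bigl|\,g(T(v))-N\int_v^B\frac{d\mu(x)}{n_x}\Bigr|
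  \le\frac{N\varepsilon}{n_v}.
\]
Letting $\varepsilon\to0$ proves \eqref{eq:time}. Together,
\eqref{eq:time} and \eqref{eq:rank} give
\begin{equation}\label{eq:value}
  NF(T(v))+n_vg(T(v))=N\int k(v,x)\,d\mu(x),
\end{equation}
which says that $c_l=c_l^q$.

The converse is needed only for Theorem~\ref{thm:exist} and the
example. Suppose that \eqref{eq:time} holds. Then $T$ is nonincreasing,
and any interval on which it is constant is $\mu$-null. So
\eqref{eq:rank} and \eqref{eq:value} hold again. Given $t\ge0$, let
$E=\{x:T(x)<t\}$, which is empty or an interval ending at $B$. Taking
the supremum of \eqref{eq:time} over $E$ shows that
$g(t)\ge N\int_Ed\mu(x)/n_x$. Therefore
\[
  NF(t)+n_vg(t)\ge N\mu(\V\setminus E)+N\int_E\frac{n_v}{n_x}\,d\mu(x)
  \ge N\int k(v,x)\,d\mu(x).
\]
By \eqref{eq:value}, $T(v)$ is optimal. \qed

\section{Proof of Theorem~\ref{thm:unique}}
\label{app:unique}

Let $(T,q)$ and $(\tilde T,\tilde q)$ be two NE. Put
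$\nu_l=\mu_l-\tilde\mu_l$ and $a_l=\nu_l(\V)$. By (E2), at every $v$ we
have $\sum_l(q_l-\tilde q_l)c_l\le0\le\sum_l(q_l-\tilde q_l)\tilde c_l$.
Subtract, integrate against $\G$, and use Lemma~\ref{lem:time}. The
price terms cancel in $c_l-\tilde c_l$, and we get
\begin{equation}\label{eq:mono}
  0\ge\frac1N\sum_l\int(c_l-\tilde c_l)\,d\nu_l
  =\sum_{l<j}a_la_j+\sum_l\iint k(v,x)\,d\nu_l(x)\,d\nu_l(v).
\end{equation}
In the double integral we may replace $k$ by its symmetric part,
\[
  \frac{k(v,x)+k(x,v)}2
  =\frac12+\frac{\min\{n_v,n_x\}^2}{2n_vn_x}
  =\frac12+\int_0^\infty s\,\frac{\one_{n_v>s}}{n_v}\,
     \frac{\one_{n_x>s}}{n_x}\,ds .
\]
The last integrand is nonnegative and its integral is at most $1/2$, so
Fubini's theorem applies. Thus \eqref{eq:mono} becomes
\[
  0\ge\frac12\Bigl(\sum_la_l\Bigr)^2+\sum_l\int_0^\infty s\,h_l(s)^2\,ds,
  \qquad\text{where }h_l(s)=\int_{\{x:\,n_x>s\}}\frac{d\nu_l(x)}{n_x}.
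\]
Each $h_l$ is right-continuous on $(0,\infty)$, so it vanishes there.
Taking $s=n_v$ gives $\int_v^Bd\nu_l(x)/n_x=0$ for every $v\in\V$.
Hence $\nu_l=0$, that is, $q_l=\tilde q_l$ $\G$-almost everywhere. By
Lemma~\ref{lem:time}, $T_l=\tilde T_l$ and $c_l=\tilde c_l$. \qed

\section{Proof of Lemma~\ref{lem:cross}}
\label{app:cross}

Let $\rho=\G-\mu_l+\mu_{l-1}$, which is a nonnegative measure. By
\eqref{eq:cost},
\[
  c^q_l(v)-c^q_{l-1}(v)
  =\Bigl[(P_l-P_{l-1})m_v+N\!\int k(v,x)\,d\G(x)\Bigr]
   -N\!\int k(v,x)\,d\rho(x)-N\mu_l(\V).
\]
All terms are continuous in $v$. The integral against $\rho$ is
nondecreasing in $v$, because $k(v,x)$ is. Since $\G$ has no atoms,
dominated convergence shows that $s\mapsto\int\min\{1,s/n_x\}\,d\G(x)$
has derivative $\int_{\{n_x>s\}}d\G(x)/n_x$ at every $s>0$. By the
chain rule, the derivative of the bracket is the left side of the
inequality in (S). So the bracket is strictly decreasing. \qed

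\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Uniqueness is Theorem~\ref{thm:unique}. By Lemmas~\ref{lem:time}
and~\ref{lem:cross}, $c_l-c_{l-1}$ is continuous and strictly
decreasing. By (E2), it is nonnegative wherever $q_{l-1}>0$ and
nonpositive wherever $q_l>0$. Both queues are occupied, so it has
exactly one zero $v_l$. With $v_0=A$ and $v_L=B$, the same sign
conditions show that
\[
  q_l(v)>0\quad\Longrightarrow\quad v_l\le v\le v_{l+1}
  \qquad(0\le l\le L-1).
\]
Since Queue~$l$ is occupied and $\G$ has no atoms, $v_l<v_{l+1}$. A
type other than $v_1,\dots,v_{L-1}$ therefore lies in exactly one of
the intervals $[v_l,v_{l+1}]$, and joins that queue with probability
one. \qed

\section{Proof of Theorem~\ref{thm:exist}}
\label{app:exist}

We use Brouwer's theorem: a continuous map from a nonempty compact
convex subset of a Euclidean space to itself has a fixed point. Let
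$\Theta=\{\theta:A=\theta_0\le\theta_1\le\dots\le\theta_L=B\}$. For
$\theta\in\Theta$, let $c_l^\theta$ be the costs \eqref{eq:cost} when
each $\mu_j$ is the restriction of $\G$ to $(\theta_j,\theta_{j+1}]$.
For each $v$ they are continuous in $\theta$, since $\G$ is continuous
and $0\le k\le1$.

Let $\beta_\theta(v)$ be the least $l$ that minimizes $c^\theta_l(v)$.
By Lemma~\ref{lem:cross}, $c^\theta_j-c^\theta_l$ is strictly
decreasing whenever $j>l$. So $\beta_\theta$ is nondecreasing, and the
minimizer is unique for all but finitely many $v$. Define
$\Phi:\Theta\to\Theta$ by
\[
  \Phi_l(\theta)=A+\int_A^B\one_{\beta_\theta(v)<l}\,dv
  \qquad(0\le l\le L).
\]
Then $\beta_\theta=l$ on $(\Phi_l(\theta),\Phi_{l+1}(\theta))$. If
$\theta'\to\theta$, then $\beta_{\theta'}(v)\to\beta_\theta(v)$
wherever the minimizer for $\theta$ is unique. By bounded convergence
$\Phi$ is continuous, so it has a fixed point $\theta$.

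Set $q_l(v)=\one_{\beta_\theta(v)=l}$. This agrees with the indicator
of $(\theta_l,\theta_{l+1}]$ outside a finite set, so
$c^q_l=c^\theta_l$. Since $\mu_l\le\G$ and the range of $g$ is an
interval containing $0$, we can define $T_l$ by \eqref{eq:time}. Then
(E1) holds and $c_l=c_l^\theta$, by Lemma~\ref{lem:time}. Finally, (E2)
holds by the definition of $\beta_\theta$. \qed

\end{document}
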